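# The Price of Determinism in Leave-One-Out Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the leave-one-out conditional mutual information (CMI) of agnostic learning is governed by the number of random bits the learner uses. For a class of VC dimension $d$, the minimax leave-one-out CMI of reaching excess risk $\alpha$ from $n$ examples and $b$ random bits is $\Theta\big(\frac{b+1}{2^b}\cdot\frac{d}{n\alpha}\big)$, in the range $b\le d$ and $2^b\le 1/(\alpha\log^4 n)$. The lower bound applies to the losses of arbitrary learners, and the upper bound to the whole output of a proper learner. As a result, the square-root generalization bound of Haghifam, Moran, Roy and Dziugaite (2022) certifies only the rate $\Theta((d/n)^{1/3})$ for the best deterministic learner. It needs about $\frac12\log_2(n/d)$ random bits to approach the minimax rate. We also prove a linear generalization bound, which does certify the minimax rate for a deterministic learner. Our upper bound rests on a general sampler, which uses a public seed and $b$ private bits to reproduce any learner exactly.

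## 1. Introduction

We consider agnostic binary classification. Fix an input space $\mathcal X$, put $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. The loss $\ell$ is the 0–1 loss unless we say otherwise. A classifier $h$ has risk $R_{\mathcal D}(h)$ under a distribution $\mathcal D$ on $\mathcal Z$, and empirical risk $\hat R_s(h)$ on a sample $s$. A learner $\mathcal A$ trained on $S\sim\mathcal D^n$ has expected generalization error
$$\mathrm{EGE}_{\mathcal D}(\mathcal A)=\mathbb E\big[R_{\mathcal D}(\mathcal A(S))-\hat R_S(\mathcal A(S))\big].$$
We call $\mathcal A$ *$\alpha$-accurate* if $\mathbb E R_{\mathcal D}(\mathcal A(S))\le\inf_{h\in\mathcal H}R_{\mathcal D}(h)+\alpha$ for every $\mathcal D$.

Haghifam, Moran, Roy and Dziugaite [1] control generalization through an experiment with one spare example. Draw $Z\sim\mathcal D^{n+1}$ and an independent uniform index $U\in[n+1]$. Train on $Z_{-U}$, the sequence with entry $U$ deleted, and let $L$ list the losses of the output on all of $Z$. The *evaluated leave-one-out CMI* is $I(L;U\mid Z)$.

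For interpolating learners, they bound this quantity from both sides in terms of the risk alone, and they recover the optimal realizable rate for VC classes. For general learners they prove [1, Thm. 2.5]
$$\mathrm{EGE}_{\mathcal D}(\mathcal A)\le\sqrt{2\,I(L;U\mid Z)}.\tag{1}$$
Their first open problem asks whether (1) is tight and when it can be improved. We show that this depends on a resource that does not appear in (1): the number of coins the learner flips.

### 1.1. Our Results

**Definition 1.1.** A *$b$-bit learner* is a function of the sample and of an independent uniform string $V\in\{0,1\}^b$. A *seeded* $b$-bit learner may also use an independent random element $\Pi$ of any kind, which is public. We write
$$\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D}(\mathcal A)=I(L;U\mid Z,\Pi),\qquad \mathrm{LOOCMI}_{\mathcal D}(\mathcal A)=I(\mathcal A(Z_{-U});U\mid Z,\Pi).$$

The first quantity is at most the second, and without a seed both are as in [1]. The $0$-bit learners are the deterministic ones. A learner is free to depend on the order of its sample and to extract randomness from it.

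**Theorem 1.2.** *There are universal constants $c,C>0$ with the following property. Let $\mathcal H$ be a countable class of VC dimension $d\ge1$. Suppose $n\ge Cd\log^4n$, $\;C\sqrt{d/n}\le\alpha\le10^{-4}$, and $2^b\le n/2$.*

1. *For every $\alpha$-accurate seeded $b$-bit learner, proper or not, some $\mathcal D$ satisfies*
$$\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D}(\mathcal A)\ge c\,\frac{\min\{b+1,d\}}{2^b}\cdot\frac d{n\alpha}.$$
2. *There is a proper $\alpha$-accurate seeded $b$-bit learner such that every $\mathcal D$ satisfies*
$$\mathrm{LOOCMI}_{\mathcal D}(\mathcal A)\le C\Big(\frac{b+1}{2^b}\cdot\frac d{n\alpha}+\frac{d\log^4n}{n}\Big).$$
*If $|\mathcal X|\le\exp(n^{\log n})$, no seed is needed.*

The bounds match up to constants whenever $b\le d$ and $2^b\alpha\log^4n\le1$. In particular, at the minimax accuracy $\alpha\asymp\sqrt{d/n}$, deterministic learning costs $\Theta(\sqrt{d/n})$ nats, while randomized learning costs $\tilde O(d/n)$.

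In Section 2, we show that (1) can be replaced by a linear bound when $b$ is small. In Section 3, we prove the lower bound. In Section 4, we show that any learner with leave-one-out CMI $I_0$ can be reproduced with a seed and $b$ bits at cost $O((b+1)2^{-b}\sqrt{I_0}+I_0\log n)$. In Section 5, we prove the upper bound. We then deduce that the best rate (1) can certify with $b$ bits is $\big((b+1)2^{-b}d/n\big)^{1/3}$.

### 1.2. Related Work

Steinke and Zakynthinou [2] introduced CMI with a supersample of size $2n$. Their square-root bound certifies the rate $\sqrt{d\log(n)/n}$ for a deterministic empirical risk minimizer. Our cube-root barrier therefore separates the two square-root bounds polynomially. Hanneke and Wang [3] recently obtained evaluated CMI $O(d)$ in the realizable case.

The closest earlier observations concern particular learners. Rammal et al. [4] introduced leave-one-out CMI concurrently with [1], and add Gaussian noise to deterministic algorithms to obtain useful bounds. Lu et al. [5, Prop. 2] show that the non-evaluated leave-one-out CMI of a Bernoulli sample mean does not vanish. Accuracy–information trade-offs are known for $2n$-supersample quantities [6, 7], and randomness complexity has been studied for privacy and replicability [8, 9]. We know of no earlier bound on leave-one-out CMI in terms of the number of random bits.

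Our proofs borrow several ideas:

- The differentiation step in Section 3 is the usual fingerprinting identity [10].
- At $b=0$, our sampler is the Poisson functional representation of Li and El Gamal [11], whose behavior under a change of distribution is studied in [12]. Liu et al. [13] randomize its choice to preserve differential privacy, with no limit on private randomness.
- The learner in Section 5 is a multilevel Gibbs distribution in the spirit of Asadi and Abbe [14]. It uses covers built from part of the sample, as in [15].
- We remove the seed with the methods of Newman [16] and von Neumann [17].

### 1.3. Notation

Throughout, $n\ge2$, $N=n+1$ and $K=2^b$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. We write $p[f]=\sum_wp(w)f(w)$, and $\operatorname{avg}_i$ for an average over $i\in[N]$.

Let $\mathrm{hel}(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$, so that $\mathrm{TV}^2\le\mathrm{hel}\le\mathrm{KL}$. For $f\ge0$, let $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Then [18, Ch. 4]
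$$\mathrm{Ent}(f)=\sup_{g:\,\mathbb Ee^g\le1}\mathbb E[fg]=\inf_{u>0}\mathbb E\big[f\log(f/u)-f+u\big].\tag{2}$$
In particular, $\mathrm{Ent}(f+f')\le\mathrm{Ent}(f)+\mathrm{Ent}(f')$. Under a product measure, $\mathrm{Ent}(f)$ is at most the expected sum of the entropies in the individual coordinates (tensorization).

If $W$ has law $P_i$ given $U=i$, and $\bar P=\operatorname{avg}_iP_i$, then
$$\operatorname{avg}_i\mathrm{hel}(P_i,\bar P)\le\operatorname{avg}_i\mathrm{KL}(P_i\|\bar P)=I(W;U)=\sum_w\mathrm{Ent}(P_U(w)).\tag{3}$$
If $\mathbb P(W\ne W')=\xi$, then for any random element $G$,
$$I(W;U\mid G)\le I(W';U\mid G)+5\xi\log N+\sqrt\xi/N.\tag{4}$$
Indeed, revealing whether $W=W'$ bounds the difference by $\xi\log(e/\xi)+\xi\log N$. Now apply $x\log(1/x)\le\sqrt x$ at $x=\xi N^2$.

We use four standard facts about a countable class of VC dimension $d\ge1$.

- **(V1)** It has at most $(em/d)^d$ patterns on $m\ge d$ points [19].
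- **(V2)** Its error sets, and its disagreement sets $\{h\ne h'\}$, form families of VC dimension $O(d)$. On either family, the expected largest difference between probability and frequency in $m$ i.i.d. draws is at most $C\sqrt{d/m}$ [18, Ch. 13].
- **(V3)** The expected largest probability of a disagreement set that is missed by $m\ge d$ i.i.d. draws is at most $C(d/m)\log(em/d)$ [19].
- **(V4)** Its one-inclusion graph on a finite sequence joins patterns that differ in exactly one coordinate. This graph has an orientation with all out-degrees at most $d$ [20].

## 2. A Linear Generalization Bound

Given the sample and the seed, every output probability of a $b$-bit learner is a multiple of $1/K$. This alone removes the square root from (1).

**Theorem 2.1.** *For every loss with values in $[0,1]$ and every seeded $b$-bit learner,*
$$|\mathrm{EGE}_{\mathcal D}(\mathcal A)|\le2^{b+2}\,\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D}(\mathcal A).$$

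*Proof.* Let $P_i$ be the law of $L$ given $Z$, $\Pi$ and $U=i$. As in [1], put $\psi_i(l)=l_i-\frac1n\sum_{j\ne i}l_j$. Since $|\psi_i|\le1$ and $\sum_i\psi_i=0$,
$$|\mathrm{EGE}_{\mathcal D}(\mathcal A)|=\big|\mathbb E\operatorname{avg}_{i,j}(P_i-P_j)[\psi_i]\big|\le2\,\mathbb E\operatorname{avg}_{i,j}\mathrm{TV}(P_i,P_j).$$
Each of these distances is a multiple of $1/K$, so $\mathrm{TV}\le K\,\mathrm{TV}^2\le K\,\mathrm{hel}$. The average of $\mathrm{hel}(P_i,P_j)$ is twice the variance of the vector $\sqrt{P_U}$. It is therefore at most $2\operatorname{avg}_i\mathrm{hel}(P_i,\bar P)$, and (3) finishes the proof. ∎

**Remark 2.2.** At information level $I$, inequality (1) can thus be tight only if $2^b\gtrsim I^{-1/2}$. Moreover, for $n\ge Cd\log^8n$, Theorem 2.1 certifies the minimax rate $O(\sqrt{d/n})$ for the $0$-bit learner of Theorem 1.2.

## 3. A Lower Bound for Learning VC Classes

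The previous proof charges the same amount for every change of $1/K$ in a probability. In Hellinger distance, the step from $k/K$ to $(k+1)/K$ costs about $1/(K(k+1))$. Raising a probability from $0$ to a constant therefore costs at least of order $\log(2K)/K$. We show that an accurate learner must pay this larger amount.

**Theorem 3.1.** *Let $\mathcal H$ shatter $x_1,\dots,x_d$. Suppose $n\ge\max\{9,4d\log n\}$, $2^b\le n$, and $0<\alpha\le10^{-4}$. For every $\alpha$-accurate seeded $b$-bit learner, there is a distribution $\mathcal D$ on $\{x_1,\dots,x_d\}\times\{\pm1\}$ with*
$$\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D}(\mathcal A)\ge c\,\frac{\min\{b+1,d\}}{2^b}\cdot\frac d{n\alpha}.$$

*Proof.* Put $a=4000\alpha\le0.4$, and draw $\theta$ uniformly from $[-a,a]^d$. Under $\mathcal D_\theta$, the input is uniform on the $d$ points, and the label of $x_j$ has mean $\theta_j$. A classifier with pattern $w\in\{\pm1\}^d$ has excess risk
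$$\mathrm{exc}(w,\theta)=\frac1d\sum_j|\theta_j|\,\mathbf 1[w_j\theta_j<0].$$
Let $q_w(S)$ be the probability that the output has pattern $w$, given $S$ and $\Pi$. Define
$$\kappa=\min\{K,e^{d/4}\},\qquad\varphi(q)=\log(1+\kappa q),\qquad f_w(\theta)=\mathbb E_{S\sim\mathcal D_\theta^n,\,\Pi}\,\varphi(q_w(S)).$$
We bound $\sum_w\mathrm{Ent}(f_w)$ from both sides, where the entropy is taken over $\theta$.

*Accuracy makes the entropy large.* Let $G_w=\{\theta:\mathrm{exc}(w,\theta)\le25\alpha\}$. Markov's inequality for $\exp(-10d\,\mathrm{exc}(w,\theta)/a)$ gives
$$\mathbb P(G_w)\le\big(e^{1/16}(\tfrac12+\tfrac1{20})\big)^d\le e^{-d/2}.$$
Let $g_w=d/4$ on $G_w$ and $g_w=-2e^{-d/4}$ elsewhere. Since $x+e^{-2x}\le1$ on $[0,e^{-1/4}]$, we have $\mathbb Ee^{g_w}\le1$.

By accuracy, the output pattern $W$ satisfies $\theta\in G_W$ with probability at least $24/25$. Also $q\log(1+\kappa)\le\varphi(q)\le\kappa q$ on $[0,1]$. Hence (2) gives
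$$\sum_w\mathrm{Ent}(f_w)\ge\sum_w\mathbb E[f_wg_w]\ge\frac{24}{25}\cdot\frac d4\log(1+\kappa)-\frac{2\kappa e^{-d/4}}{25}\ge\frac d{10}\log(1+\kappa).\tag{5}$$

*Low information makes the entropy small.* Let $f\ge0$ be smooth on $[-a,a]$, and put $f_0=f-\min f$. Then
$$\mathrm{Ent}(f)\le\mathrm{Ent}(f_0)\le\mathbb Ef_0\cdot\log\frac{\max f_0}{\mathbb Ef_0}\le\max f_0\le2a\,\mathbb E|f'|.$$
Each $f_w$ is a polynomial, so tensorization gives $\mathrm{Ent}(f_w)\le2a\sum_j\mathbb E|\partial_jf_w|$.

The scores $\sigma_j(x,y)=\mathbf 1[x=x_j]\,y/(1+\theta_jy)$ have mean zero and satisfy $\sum_j|\sigma_j|\le2$. The sample $Z_{-(i+1)}$ has $Z_i$ in position $i$, while $Z_{-i}$ is independent of $Z_i$ for fixed $\theta$. Therefore
$$\partial_jf_w(\theta)=\sum_{i=1}^n\mathbb E_\theta\Big[\big(\varphi(q_w(Z_{-(i+1)}))-\varphi(q_w(Z_{-i}))\big)\,\sigma_j(Z_i)\Big].$$
It follows that
$$\sum_w\mathrm{Ent}(f_w)\le4a\,\mathbb ET,\qquad T=\sum_{i=1}^n\sum_w\big|\varphi(q_w(Z_{-(i+1)}))-\varphi(q_w(Z_{-i}))\big|.\tag{6}$$

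Since $\kappa\le K$, every integer $k\ge0$ satisfies
$$\varphi\big(\tfrac{k+1}K\big)-\varphi\big(\tfrac kK\big)\le\frac1{k+1}\le4\big(\sqrt{k+1}-\sqrt k\big)^2.$$
A sum of squares of positive numbers is at most the square of their sum. So $|\varphi(q)-\varphi(q')|\le4K(\sqrt q-\sqrt{q'})^2$ whenever $q$ and $q'$ are multiples of $1/K$.

Suppose every $x_j$ occurs in $Z$. Then $L$ and $W$ determine each other given $Z$. With $P_i$ as in Section 2,
$$T\le4K\sum_{i=1}^n\mathrm{hel}(P_i,P_{i+1})\le16KN\operatorname{avg}_i\mathrm{hel}(P_i,\bar P).$$
Some $x_j$ is missing with probability at most $de^{-n/d}\le d/n^4$, and we always have $T\le2\kappa n\le2n^2$. Combining these bounds with (3), (5) and (6) gives
$$\frac d{10}\log(1+\kappa)\le64aKN\sup_\theta\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D_\theta}(\mathcal A)+\frac{8ad}{n^2}.$$
The last term is at most $0.04d\le0.06\,d\log(1+\kappa)$. Finally, $\log(1+\kappa)\ge\frac14\min\{b+1,d\}$. ∎

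## 4. A Connection with Channel Simulation

We now build a sampler for distributions on a countable set $\mathcal W$. Its seed $\Pi$ is a Poisson process on $\mathcal W\times(0,\infty)$, whose intensity is counting measure times Lebesgue measure. A point $\omega=(w_\omega,t_\omega)$ is a *candidate* with *label* $w_\omega$. On input $p$, the sampler acts as follows.

1. Give each candidate the score $s_\omega=\log(t_\omega/p(w_\omega))$.
2. Give it $K$ *tickets*. Ticket $(\omega,k)$ has price $s_\omega+g_k$, where $g_k=\sqrt{k/K}$ and $k\in[K]$.
3. Declare the $K$ cheapest tickets *winners*. Use the $b$ private bits to pick a winner uniformly, and output its label.

The finite scores form a Poisson process of intensity $e^s\,ds$, and their labels are i.i.d. from $p$, independently of the scores. Ties have probability zero, and the winners depend only on the scores. So the output has law exactly $p$. Rescaling $p$ does not change the winners, so we also allow unnormalized inputs.

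**Lemma 4.1.** *Let $K\le N$. Let $p,p_1,\dots,p_N$ be distributions on $\mathcal W$, and let $\delta_1,\dots,\delta_N:\mathcal W\to[-1,1]$. Put*
$$\eta=\operatorname{avg}_ip[\delta_i^2],\qquad\zeta=\operatorname{avg}_i\|p_i-pe^{\delta_i}\|_1.$$
*The output $W$ of the sampler on input $p_U$ satisfies*
$$I(W;U\mid\Pi)\le C\Big(\frac{b+1}{2^b}\sqrt\eta+(\eta+\zeta)\log N+\frac{\sqrt\zeta}N\Big).$$

*Proof.* Scores and prices refer to the input $p$ unless we say otherwise.

*Step 1: margins.* Fix a candidate $\omega$. Let $\mu_\omega$ be the least score among the other candidates. Let $\lambda_{\omega,k}$ be the $(K-k+1)$-th smallest price among their tickets, so that $\lambda_{\omega,k}\le\mu_\omega+1$. Ticket $(\omega,k)$ wins exactly when its *margin*
$$\gamma_{\omega,k}=s_\omega+g_k-\lambda_{\omega,k}$$
is negative. Let $\Gamma_\omega$ consist of $\omega$ and all other candidates with score at most $\mu_\omega+3$.

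Now replace $p$ by $pe^\delta$, where $|\delta|\le1$. Every score moves by at most $1$. Both before and after the change, the $K$ cheapest tickets of the other candidates belong to members of $\Gamma_\omega$. So each margin of $\omega$ moves by at most $2D_\omega(\delta)$, where $D_\omega(\delta)=\max_{\omega'\in\Gamma_\omega}|\delta(w_{\omega'})|$. Say that a ticket *flips* if it wins under exactly one of the two inputs. Then
$$(\omega,k)\text{ flips}\ \Longrightarrow\ |\gamma_{\omega,k}|\le2D_\omega(\delta)\le2\ \Longrightarrow\ s_\omega\le\mu_\omega+3.\tag{7}$$

*Step 2: three expectations.* For $f:\mathcal W\to[0,1]$, write $f(\Gamma)=\sum_{\omega\in\Gamma}f(w_\omega)$. We claim that, for each $k$,
$$\mathbb E\sum_{\omega:\,s_\omega\le\mu_\omega+3}f(\Gamma_\omega)\le Cp[f],\tag{8}$$
$$\mathbb E\sum_{\omega:\,s_\omega\le\mu_\omega+3}\mathbf 1\big[|\gamma_{\omega,k}|\le2f(\Gamma_\omega)\big]\le Cp[f],\tag{9}$$
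$$\mathbb E\sum_{\omega:\,s_\omega\le\mu_\omega+3}\min\Big\{1,\frac{4f(\Gamma_\omega)}{\gamma_{\omega,k}^2}\Big\}^{2/3}\le C\sqrt{p[f]}.\tag{10}$$

The Mecke equation [21, Thm. 4.1] states that a Poisson process of intensity $\nu$ satisfies $\mathbb E\sum_{\omega\in\Pi}\Phi(\omega,\Pi\setminus\{\omega\})=\int\mathbb E\,\Phi(\omega,\Pi)\,\nu(d\omega)$ for $\Phi\ge0$. We may therefore treat $\omega$ as an added point, with label drawn from $p$ and score $s$ integrated against $e^s\,ds$.

The quantities $\mu$, $\lambda$ and $f(\Gamma)$ do not depend on $s$. The margin is a translate of $s$, and $e^s\le e^{\mu+3}$ on the range of integration. Thus the left sides of (8) and (9) are at most $C\,\mathbb E[e^\mu f(\Gamma)]$. Since $\int_{\mathbb R}\min\{1,u^2/\gamma^2\}^{2/3}d\gamma=8u$ for $u\ge0$, the left side of (10) is at most $C\,\mathbb E[e^\mu\sqrt{f(\Gamma)}]$.

The variable $e^\mu$ is standard exponential, and $\mathbb E[f(\Gamma)\mid\mu]=(2+(e^3-1)e^\mu)\,p[f]$. This proves (8) and (9), and Cauchy–Schwarz gives (10).

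*Step 3: changes in total variation.* Let $Q_p$ be the law of the output on input $p$, given $\Pi$. We show that any two distributions $p,p'$ satisfy
$$\mathbb E\,\mathrm{TV}(Q_p,Q_{p'})\le C\|p-p'\|_1.\tag{11}$$
Let $B=\{w:p'(w)\notin[p(w)/e,\,ep(w)]\}$, so that $p(B)+p'(B)\le C\|p-p'\|_1$. Let $p''$ equal $p$ on $B$ and $p'$ elsewhere. Then $p''=pe^\delta$ with $|\delta|\le1$ and $p[|\delta|]\le2\|p-p'\|_1$. By (7) and (9) with $f=|\delta|$, the expected number of tickets that flip between $p$ and $p''$ is at most $CK\|p-p'\|_1$. Each flip moves mass at most $1/K$.

The winners for $p''$ and $p'$ coincide unless a candidate with label in $B$ wins under one of these inputs. A winning candidate has score within $1$ of the least score, and the expected number of such candidates is $e$. Labels are independent of scores, and $p''(\mathcal W)\ge1/e$. So the winners differ with probability at most $e\,p'(B)+e^2p(B)$. This proves (11).

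Let $W'$ be the output on input $pe^{\delta_U}$. Normalizing $pe^{\delta_i}$ at most doubles its $\ell_1$ distance from $p_i$. By (11), we can couple $W$ and $W'$ given $(U,\Pi)$ so that $\mathbb P(W\ne W')\le C\zeta$. By (4), it remains to bound $I(W';U\mid\Pi)$.

*Step 4: the information in $W'$.* Fix $\Pi$. Let $\omega$ hold $M_\omega$ winners under $p$ and $X_\omega$ winners under $pe^{\delta_U}$. By (3) and subadditivity, the information at this value of $\Pi$ is at most $K^{-1}\sum_\omega\mathrm{Ent}(X_\omega)$, with entropy taken over $U$. Put
$$\pi_\omega=\mathbb P_U(|X_\omega-M_\omega|=1),\qquad Y_\omega=\big(\sqrt{X_\omega}-\sqrt{M_\omega}\big)^2\,\mathbf 1[|X_\omega-M_\omega|\ge2].$$
Dropping the subscript, we claim
$$\mathrm{Ent}(X)\le C\frac{\pi^{2/3}}{1+M}+C\log N\cdot\mathbb E_UY.\tag{12}$$

If $M\ge1$, take $u=M$ in (2). The integrand is at most $1/M$ when $|X-M|=1$. For the other values, use $x\log x-x+1\le C\log N\cdot(\sqrt x-1)^2$ on $[0,N]$, with $x=X/M$. If $M=0$, then $X=\mathbf 1[X=1]+Y$ and $Y\le N\,\mathbb E_UY$. Hence $\mathrm{Ent}(X)\le\pi\log(1/\pi)+\log N\cdot\mathbb E_UY$. This proves (12).

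Take $f=\operatorname{avg}_i\delta_i^2$, so that $p[f]=\eta$ and $\mathbb E_UD_\omega(\delta_U)^2\le f(\Gamma_\omega)$. Let $\pi_{\omega,k}$ be the probability over $U$ that $(\omega,k)$ flips. If $X_\omega\ne M_\omega$, then ticket $M_\omega$ or ticket $M_\omega+1$ flips. By (7), Markov's inequality and (10),
$$\mathbb E\sum_\omega\frac{\pi_\omega^{2/3}}{1+M_\omega}\le\sum_{k=1}^K\frac1k\,\mathbb E\sum_\omega\pi_{\omega,k}^{2/3}\le C(b+1)\sqrt\eta.$$

For the other term, suppose $\{X_\omega,M_\omega\}=\{j,k\}$ with $k\ge j+2$. Tickets $j+1,\dots,k$ all flip, and their margins have the same sign. Since $\lambda_{\omega,k}$ decreases in $k$, (7) gives
$$g_k-g_{j+1}\le\gamma_{\omega,k}-\gamma_{\omega,j+1}\le2D_\omega(\delta_U).$$
Also $g_k-g_j\le4(g_k-g_{j+1})$, where $g_0=0$. Thus $Y_\omega\le64KD_\omega(\delta_U)^2\,\mathbf 1[s_\omega\le\mu_\omega+3]$, and (8) gives $\mathbb E\sum_\omega Y_\omega\le CK\eta$. Summing (12) over $\omega$ and dividing by $K$ completes the proof. ∎

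The sampler does not need to know the reference distribution $p$. A learner can therefore run it without seeing the held-out example.

**Theorem 4.2.** *Let $\mathcal A$ be any randomized learner with values in a countable set, and let $2^b\le n+1$. There is a seeded $b$-bit learner $\mathcal A'$ such that $\mathcal A'(s)$ and $\mathcal A(s)$ have the same law for every sample $s$. For every $\mathcal D$, writing $I_0=\mathrm{LOOCMI}_{\mathcal D}(\mathcal A)$,*
$$\mathrm{LOOCMI}_{\mathcal D}(\mathcal A')\le C\Big(\frac{b+1}{2^b}\sqrt{I_0}+I_0\log(n+1)\Big).$$

*Proof.* Let $\mathcal A'$ run the sampler on the law of $\mathcal A(s)$. Given $Z$, let $p_i$ be the law of $\mathcal A(Z_{-i})$ and let $p=\operatorname{avg}_ip_i$. Let $\delta_i$ be $\log(p_i/p)$ clipped to $[-1,1]$. Pointwise, both $p\delta_i^2$ and $|p_i-pe^{\delta_i}|$ are at most $C(\sqrt{p_i}-\sqrt p)^2$. By (3), $\mathbb E\eta$ and $\mathbb E\zeta$ are at most $CI_0$. Apply Lemma 4.1 and Jensen's inequality. ∎

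**Remark 4.3.** The first term cannot be improved. For the class of all labelings of $d$ points, choose $h$ with probability proportional to $\exp(-\sqrt{dn}\,\hat R_S(h))$. This learner is $O(\sqrt{d/n})$-accurate. Comparing it with the same Gibbs distribution on all of $Z$ gives $I_0\le d/n$, by Hoeffding's lemma. For $b\le d$ and large $n$, Theorem 3.1 shows that every seeded $b$-bit simulation costs $\Omega((b+1)2^{-b}\sqrt{d/n})$ on some distribution.

## 5. A Matching Bound for Learning VC Classes

For a general VC class, the usual analysis of a Gibbs distribution on patterns loses a logarithm. We avoid this loss by using a different temperature at each scale.

**Theorem 5.1.** *Let $\mathcal H$ be countable with VC dimension $d\ge1$. Suppose $n\ge Cd\log^4n$, $2^b\le n$, and $0<\varepsilon\le\sqrt{d/n}$. There is a proper seeded $b$-bit learner such that, for all samples $s$ and distributions $\mathcal D$,*
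$$\mathbb E\hat R_s(\mathcal A(s))\le\min_{h\in\mathcal H}\hat R_s(h)+\frac{Cd}{\varepsilon n},\qquad\mathrm{LOOCMI}_{\mathcal D}(\mathcal A)\le C\Big(\frac{b+1}{2^b}\,\varepsilon+\frac{d\log^4n}n\Big).$$

*Proof.* Enumerate $\mathcal H$. Put $J=\lceil\log_2\log n\rceil$, $\varepsilon_k=2^k\varepsilon$, and $m=8^{J-1}d\le d\log^3n$. Our assumptions give $\sum_{k=1}^J\varepsilon_k\le1$.

*The learner.* A sample defines a tree of subsets of $\mathcal H$, called cells. The root, at level $0$, is $\mathcal H$. For $1\le k<J$, the cells at level $k$ group hypotheses by their pattern on the first $8^kd$ inputs. The leaves, at level $J$, group them by their pattern on all inputs.

For a leaf $v$, let $F(v)$ be its number of mistakes on the sample. For $v$ at level $k-1$, let
$$F(v)=-\frac1{\varepsilon_k}\log\sum_{u\text{ child of }v}e^{-\varepsilon_kF(u)}.$$
Draw a path $v_0,\dots,v_J$ from the root, moving from $v$ to its child $u$ with probability $e^{-\varepsilon_k(F(u)-F(v))}$. Return the first hypothesis in $v_J$. This defines a distribution on $\mathcal H$, from which our learner draws using the sampler of Section 4. The log-probability of a leaf is
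$$-\sum_{k=1}^J\varepsilon_k\big(F(v_k)-F(v_{k-1})\big)=\varepsilon_1F(v_0)+\sum_{k=1}^{J-1}(\varepsilon_{k+1}-\varepsilon_k)F(v_k)-\varepsilon_JF(v_J).\tag{13}$$

*Empirical risk.* The value $F(v_0)$ is at most the least number of mistakes, and
$$\mathbb EF(v_J)-F(v_0)=\sum_{k=1}^J\mathrm H(v_k\mid v_{k-1})/\varepsilon_k.$$
By (V1), the conditional entropy is at most $Cdk$ for $k<J$, and at most $Cd\log n\le Cd\,2^J$ for $k=J$. So the sum is at most $Cd/\varepsilon$.

To bound the information, fix $Z$. Let $p_i$ be the distribution on $\mathcal H$ built from $Z_{-i}$. Let $p$ be built from all of $Z$, with the same $J$ and $\varepsilon_k$. We apply Lemma 4.1, taking $\delta_i=0$ for $i\le m$. For $i>m$, deleting $Z_i=(x_i,y_i)$ has two effects: it removes one loss term, and it merges some leaves.

*Removing the loss term.* Keep the tree of $Z$, and give example $i$ weight $t\in[0,1]$ in the leaf values. Let $p^t$ be the resulting law, so that $p^1=p$. Define $\delta_i$ by $p^0=pe^{\delta_i}$.

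By induction from the leaves, $\partial_tF(v)$ equals $a_t(v)$, the conditional mean of $\ell(h,Z_i)$ under $p^t$ given $h\in v$. By (13),
$$\partial_t\log p^t=-\sum_k\varepsilon_k\big(a_t(v_k)-a_t(v_{k-1})\big).$$
This is at most $1$ in absolute value. Hence $|\delta_i|\le1$, and each $p^t$ is within a factor $e$ of $p$.

Under $p^t$, the summands are martingale differences. The second moment of $a_t(v_k)-a_t(v_{k-1})$ is at most the expected conditional variance of $\ell(h,Z_i)$ given $v_{k-1}$. This in turn is at most $p^t\{h(x_i)\ne h_{v_{k-1}}(x_i)\}$, where $h_v$ is the first hypothesis in $v$. Therefore
$$p[\delta_i^2]\le e\int_0^1p^t\big[(\partial_t\log p^t)^2\big]\,dt\le e^2\sum_k\varepsilon_k^2\;p\{h(x_i)\ne h_{v_{k-1}}(x_i)\}.$$

Let $\Delta_k$ be the largest fraction of the inputs in $Z$ on which two members of one level-$k$ cell disagree. Averaging over $i$ gives $\eta\le e^2\sum_k\varepsilon_k^2\Delta_{k-1}$. By (V2) and (V3), $\mathbb E\Delta_k\le C(k+1)8^{-k}+C\sqrt{d/n}$. Thus
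$$\mathbb E\eta\le C\varepsilon^2\big(1+\sqrt{d/n}\,\log^2n\big)\le C\varepsilon^2.$$

*Merging leaves.* Call two leaves *$i$-twins* if their patterns differ only at coordinate $i$. Since $i>m$, twins have the same parent. Let $B_i$ contain, from each pair of $i$-twins, the leaf whose first hypothesis comes later.

The law $p_i$ is obtained from the construction of $p^0$ by deleting the leaves in $B_i$ and recomputing $F$. This can only increase $F$ at internal nodes. Those values have positive coefficients in (13), so no surviving leaf loses probability. Hence
$$\|p_i-p^0\|_1=2p^0(B_i)\le2e\,p(B_i).$$

Under $p$, twins have probabilities within a factor $e^{\varepsilon_J}\le e$ of each other. Each pair of twins is an edge of the one-inclusion graph. Charging each edge to its tail in the orientation of (V4) gives $\sum_{i>m}p(B_i)\le ed$. Therefore
$$\zeta\le\frac{2m+2e^2d}N\le\frac{Cd\log^3n}n.$$
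Lemma 4.1, Jensen's inequality and $\varepsilon^2\le d/n$ now give the information bound. ∎

By (V2), this learner is $Cd/(\varepsilon n)$-accurate. Taking $\varepsilon=Cd/(n\alpha)$ proves Theorem 1.2(2) with a seed.

### 5.1. Removing the Seed

We next extract the seed from a few examples. Extraction may fail if $\mathcal D$ has very little entropy, but such a distribution is easy to learn directly.

**Theorem 5.2.** *In Theorem 5.1, suppose also that $2^b\le n/2$ and $|\mathcal X|\le\exp(n^{\log n})$. Then a proper $b$-bit learner without a seed is $Cd/(\varepsilon n)$-accurate and satisfies the same information bound, up to a constant factor.*

*Proof.* Let $\mathcal B$ be the learner of Theorem 5.1 for $n'=\lceil n/2\rceil$ examples. For a fixed seed, consider its information at each supersample in $\mathcal Z^{n'+1}$ and its expected excess empirical risk at each sample in $\mathcal Z^{n'}$. These are at most $2(2|\mathcal X|)^n$ functions of the seed, with values in $[0,\log N]$. By Hoeffding's inequality and a union bound, there is a list of $2^r$ seeds, with $r=O(\log^2n)$, on which each function averages to within $1/n$ of its expectation.

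*The learner.* Fix an integer $T=\Theta(\log^2n)$ with $T\ge6r$, and put $Q=\lceil\log n\rceil$. Scan the last $n-n'$ training examples backwards, in at most $Q$ rounds.

In round $j$, skip all copies of the previously recorded examples $a_1,\dots,a_{j-1}$. *Accept* the next $2T$ other examples, and group them into $T$ consecutive pairs. Each unequal pair yields one bit, which says whether the pair is increasing in a fixed order on $\mathcal Z$.

- If the round yields at least $r$ bits, stop. Use the first $r$ bits to select a seed from the list, and run $\mathcal B$ on the first $n'$ examples.
- Otherwise, record the most frequent example of the round as $a_j$, breaking ties by the fixed order.

If the rounds or the data run out, *fall back* to the first $h\in\mathcal H$ that minimizes $(\ell(h,a_1),\ell(h,a_2),\dots)$ lexicographically.

Swapping the members of an unequal pair preserves the law of the data and changes only that pair's bit. So, given that a seed is selected, it is uniform on the list and independent of the first $n'$ examples.

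*Accuracy.* Runs that select a seed contribute $O(d/(\varepsilon n))$ to the expected excess risk, by the choice of the list and (V2).

For the other runs, let $\rho$ be the $\mathcal D$-mass of the unrecorded elements of $\mathcal Z$ at the end of the scan. If the data run out with $\rho\ge u$, then every example had conditional probability at least $u$ of being accepted, yet fewer than $2TQ$ were accepted. Hence
$$\mathbb E\big[\rho\,\mathbf 1[\text{data run out}]\big]\le\int_0^1\mathbb P\big(\mathrm{Bin}(n-n',u)<2TQ\big)\,du\le\frac{2TQ}{n-n'+1}\le\frac{C\log^3n}n.\tag{14}$$

View the scanned data as the start of an infinite i.i.d. stream. The examples accepted in round $j$ are then i.i.d. from $\mathcal D$ conditioned to avoid $a_1,\dots,a_{j-1}$. If this law has no atom of mass above $2/3$, each pair is unequal with probability at least $1/3$, so the round yields $r$ bits except with probability $e^{-cT}$. If it has such an atom, that atom is the most frequent example except with probability $e^{-cT}$. So, with probability at least $1-1/n$, each recorded $a_j$ carries more than $2/3$ of the mass outside $\{a_1,\dots,a_{j-1}\}$.

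On this event, compare the fallback hypothesis with an optimal one. If their losses first differ at $a_j$, the fallback gains more at $a_j$ than it can lose on all remaining examples. If their losses agree on all recorded examples, its excess risk is at most $\rho$. Moreover, $\rho\le3^{-Q}\le1/n$ if all $Q$ rounds were completed. By (14), falling back contributes $O(\log^3(n)/n)=O(d/(\varepsilon n))$ to the expected excess risk.

*Information.* Let the *reference scan* read $Z_N,\dots,Z_{n'+2}$. Let $W$ be the actual output, and let $W'$ be the output when the result of the reference scan replaces that of the actual scan.

If $U\le n'+1$, the two scans are identical. Otherwise, the actual scan omits $Z_U$ and appends $Z_{n'+1}$. Its result can then differ only if the reference scan accepts $Z_U$, or if the reference scan runs out of data and $Z_{n'+1}$ is unrecorded. By (14), $\mathbb P(W\ne W')\le C\log^3(n)/n$. By (4), replacing $W$ with $W'$ costs $O(\log^4(n)/n)$.

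If the reference scan falls back, $W'$ is a function of $Z$. Otherwise it selects a uniform seed that is independent of $z=(Z_1,\dots,Z_{n'+1})$. Let $P_i$ be the law of $\mathcal B(z_{-i})$ with this seed. Let $\bar P$ be the mean of these $n'+1$ laws, and let $\iota$ be the mean of $\mathrm{KL}(P_i\|\bar P)$. Given $Z$ and $U$, the output $W'$ has law $P_{\min\{U,n'+1\}}$. So its information about $U$ is at most $\iota+\mathrm{KL}(P_{n'+1}\|\bar P)$.

For each seed, $\mathcal B$ is symmetric in all but its first $m\le d\log^3n$ examples. Therefore $\mathbb E\,\mathrm{KL}(P_i\|\bar P)$ is the same for all $i\ge m+2$, and this common value is at most $2\,\mathbb E\iota$. By the choice of the list,
$$I(W';U\mid Z)\le3\big(\mathrm{LOOCMI}_{\mathcal D}(\mathcal B)+1/n\big).\qquad∎$$

Theorems 3.1, 5.1 and 5.2 together prove Theorem 1.2.

### 5.2. A Cube-Root Barrier

The worst-case excess risk that (1) certifies for a learner is
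$$\mathrm{Cert}(\mathcal A)=\sup_{\mathcal D}\Big\{\mathbb E\hat R_S(\mathcal A(S))+\sqrt{2\,\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D}(\mathcal A)}-\inf_{h\in\mathcal H}R_{\mathcal D}(h)\Big\}.$$

**Corollary 5.3.** *Let $\mathcal H$ be countable with VC dimension $d\ge1$. Suppose $b\le d$ and $n\ge C4^bd\log^{12}n$. The infimum of $\mathrm{Cert}(\mathcal A)$ over seeded $b$-bit learners is $\Theta(\beta)$, where*
$$\beta=\Big(\frac{b+1}{2^b}\cdot\frac dn\Big)^{1/3}.$$
*If $|\mathcal X|\le\exp(n^{\log n})$, the same holds without a seed. In particular, the value for deterministic learners is then $\Theta((d/n)^{1/3})$.*

*Proof.* The assumption makes $\beta$ at least a large constant times $\sqrt{d/n}\,\log^2n$.

For the upper bound, take $\varepsilon=d/(n\beta)$ in Theorem 5.1 or 5.2. The excess risk is $O(\beta)$ and the information is $O(\beta^2)$. Since the learner is proper, (V2) gives $\mathrm{Cert}(\mathcal A)=O(\beta)$.

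For the lower bound, put $\alpha=\mathrm{Cert}(\mathcal A)$. Inequality (1) extends to seeded learners by Jensen's inequality, so $\mathcal A$ is $\alpha$-accurate. Since $\beta\le1$, we may assume $\alpha\le10^{-4}$. Take $\mathcal D$ from Theorem 3.1. On its support, every classifier agrees with a member of $\mathcal H$. By (V2), the expected empirical risk is at least $\inf_{h\in\mathcal H}R_{\mathcal D}(h)-C\sqrt{d/n}$. Therefore
$$\big(\alpha+C\sqrt{d/n}\big)^2\ge2\,\mathrm{LOO}^e\mathrm{CMI}_{\mathcal D}(\mathcal A)\ge c\,\frac{\min\{b+1,d\}}{2^b}\cdot\frac d{n\alpha}.\tag{15}$$
This gives $\alpha+C\sqrt{d/n}\ge c\beta$, and hence $\alpha\ge c\beta/2$. ∎

**Remark 5.4.** Let $n\ge Cd\log^4n$. By (15), $\mathrm{Cert}(\mathcal A)=O(\sqrt{d/n})$ requires
$$b\ge\tfrac12\log_2(n/d)+\log_2\min\{d,\log(n/d)\}-O(1).$$
Conversely, Theorem 1.2(2) with $b=\lceil\frac12\log_2(n/d)\rceil$ gives $\mathrm{Cert}(\mathcal A)=O(\sqrt{d/n}\,\log^2n)$.

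## 6. Conclusion

In agnostic VC learning, each private random bit nearly halves the leave-one-out CMI that an accurate learner must incur, until that quantity reaches $\tilde O(d/n)$. A public seed cannot substitute for these bits, and neither can randomness extracted from the data. For deterministic learners, the square-root bound stops at a cube-root rate, while the linear bound of Theorem 2.1 recovers the minimax rate.

**Open problems.** Three questions remain.

1. For $b>d$, the leading terms in Theorem 1.2 differ by a factor $(b+1)/d$. Does the answer in this range depend on more than the VC dimension?
2. Can the seed be removed on arbitrary infinite domains?
3. Is the number of bits in the lower bound of Remark 5.4 sufficient, up to an additive constant, for (1) to certify $O(\sqrt{d/n})$?

## References

[1] M. Haghifam, S. Moran, D. M. Roy, G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. *ISIT*, 2022. arXiv:2206.14800.

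[2] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[3] S. Hanneke, J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

[4] M. R. Rammal, A. Achille, A. Golatkar, S. Diggavi, S. Soatto. On leave-one-out conditional mutual information for generalization. arXiv:2207.00581, 2022.

[5] Y. Lu, M. Frey, M. Kuijper, J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.

[6] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. *ICML*, 2024.

[7] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

[8] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.

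[9] M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[11] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827, 2017.

[12] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. arXiv:1812.03616, 2018.

[13] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

[14] A. R. Asadi, E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR*, 2020.

[15] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.

[16] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

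[17] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[20] D. Haussler, N. Littlestone, M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[21] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
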